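# Higher-Order Matching Against the Stream *abab…* Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterns and matching are two classical decidable fragments of higher-order unification. Chen and Pfenning extended the first to higher-order rational terms. We show that the second does not extend. We work over one base type, where Stirling proved βη-matching of finite terms decidable. It is undecidable whether a finite system of equations between finite terms and the fixed stream $abab\cdots$ has a rational matcher, already with one metavariable of order five. For arbitrary infinite matchers the problem is $\Sigma^1_1$-complete, and some systems have exactly one matcher, which is not rational. The order is optimal: with metavariables of order at most four, matching of rational terms is decidable, and every solvable problem has a rational matcher.

## 1 Introduction

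Higher-order unification is undecidable [Huet 1973], but two restrictions restore decidability. One may apply metavariables only to distinct bound variables, which gives the pattern fragment [Miller 1991]. Or one may allow arbitrary arguments and keep one side of each equation free of metavariables, which gives matching. Over one base type, matching of finite terms modulo βη is decidable at every order [Stirling 2009].

Motivated by the logical framework CoLF [Chen and Pfenning 2023a], Chen and Pfenning [2023b] carried the first restriction over to higher-order rational terms. Their problems remain decidable and have most general unifiers, which are again rational. We ask whether the second restriction can be carried over as well. Here is a small instance, with abstractions in square brackets.

```
a : o -> o.    b : o -> o.
t : o = a (b t).
?- F ([x] a (b x)) = t.    F ([x] b (a x)) = b t.
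```

Write $F=\lambda g.\,N$. The two right-hand sides begin with different letters, so the head of $N$ is not a constructor. Thus $N=g\,N'$, and the same argument applies to $N'$. The only matcher is the cyclic term $\lambda g.\,g\,(g\,(g\cdots))$. The cycle on the right has allowed us to inspect infinitely many nodes of the matcher.

We turn this observation into a lower bound (Theorem 3.6). Fix any stream $t$ that is eventually periodic but not eventually constant, and consider systems $L_1\doteq t,\dots,L_n\doteq t$ with finite left-hand sides and one metavariable of order five. Existence of a rational matcher is $\Sigma^0_1$-complete, and existence of an arbitrary infinite matcher is $\Sigma^1_1$-complete. Such a system may also have a unique matcher that is not rational.

Both decidability and the sufficiency of rational solutions therefore fail when matching equations are added to rational pattern unification. The input need not even contain a recursive definition, since the pattern equation $H\doteq a\,(b\,H)$ already produces the stream.

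We also show that five is the least order at which this happens (Theorem 4.5). For metavariables of order at most four, matching is decidable, and a rational matcher exists whenever any matcher does. Here both sides may be higher-order rational terms, and constructors may have any order. All results are for one base type.

Section 2 defines the problem. Section 3 gives the reduction and its correctness proof. Section 4 gives a preprocessing step, the decision procedure, and its correctness proof.

## 2 Problem Formulation

Types are built from one base type $o$, which has order 1. The order of $A_1\to\dots\to A_n\to o$ is one more than the largest order of the $A_i$. A problem comes with a finite signature of constructors. *Terms* are simply typed, β-normal, η-long, and possibly infinite. They are generated coinductively by
$$T ::= \lambda\bar x.\,h\,T_1\cdots T_n,$$
where the *head* $h$ is a constructor, a variable, or a metavariable. We identify terms up to renaming of bound variables, and we leave η-expansions of variables implicit.

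A term is *rational* if it is the unfolding of a finite term under finitely many closed definitions $\underline r=_d\lambda\bar x.\,h\,\overline T$, where recursion constants are applied only to distinct bound variables. These are the terms of Chen and Pfenning [2023b], except that metavariables may now have arbitrary arguments.

Substituting for metavariables creates redexes. The *value* $\|M\|$ of a λ-term $M$ is its Böhm tree, with $\bot$ at the positions of type $o$ that have no head normal form. We use standard facts about values [Barendregt 1984; Salvati and Walukiewicz 2014]. They are invariant under β-reduction and compatible with substitution. Moreover, $\|M\|$ is the supremum of the normal forms of the finite *truncations* of $M$, which replace subterms of type $o$ by $\bot$.

A *matching problem* is a finite set of equations $L\doteq R$ between closed rational terms of equal type, with no metavariables in $R$. Its *order* is the largest order of its metavariables. A *matcher* $\theta$ assigns to each metavariable a closed term without metavariables, such that $\|L[\theta]\|=R$ for every equation. It is *rational* if all these terms are. For solvability, allowing metavariables in a matcher amounts to adding a fresh constructor of type $o$.

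A tree is *regular* if it has finitely many distinct subtrees.

**Lemma 2.1.** *A term is rational if and only if its bound variables can be named so that it is a regular tree over a finite alphabet. Both conversions are effective. In particular, the subterms of a rational term have boundedly many free variables.*

*Proof.* When unfolding $\underline r\,\bar y$, give the bound variables of the body the first names of their types that are not in $\bar y$. A finite stock of names suffices, and only finitely many expressions $\underline r\,\bar y$ arise. Conversely, introduce one recursion constant for each subtree of type $o$, with the free variables of that subtree as parameters. ∎

## 3 Matching Against a Stream

A *stream* is an infinite term built from unary constructors, and we write it as a word. Throughout this section, $t$ is a fixed stream that is eventually periodic and not eventually constant. The signature contains the letters of $t$ and a constructor $e:o$.

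Choose two suffixes $T_0,T_1$ of the periodic part of $t$ that begin with different letters. For $i,j\in\{0,1\}$, choose a nonempty word $\langle i,j\rangle$ with $T_i=\langle i,j\rangle T_j$. For $t=abab\cdots$ we may take
$$\langle0,1\rangle=a,\qquad\langle1,0\rangle=b,\qquad\langle0,0\rangle=ab,\qquad\langle1,1\rangle=ba.$$
We use two facts repeatedly:

- $\langle i,j\rangle X=T_k$ if and only if $k=i$ and $X=T_j$.
- Every infinite product $\langle i_0,i_1\rangle\langle i_1,i_2\rangle\cdots$ equals $T_{i_0}$.

If $t=wT_i$, the equation $L\doteq T_i$ is equivalent to $wL\doteq t$. We may therefore use $T_0$ and $T_1$ as right-hand sides.

### 3.1 Queue Systems

A *queue system* has a finite set $S$ of *cells*, an initial cell $c_0$, and a set $\delta\subseteq S\times\{0,1\}\times S\times S$ of *transitions*, some of which are *marked*. A *run* is an infinite sequence of transitions
$$\tau_n=(c_n,\;d_n,\;c_{k_n},\;c_{n+1}),\qquad k_0=0,\qquad k_n=k_{n-1}+d_n\quad(n\ge1),$$
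such that $k_n\to\infty$ and infinitely many $\tau_n$ are marked. Thus step $n$ inspects the newest cell, advances a reading position by $d_n$, reads the cell there, and appends a cell.

**Lemma 3.1.**

1. *From a deterministic Turing machine one can compute a queue system that behaves as follows, according to what the machine does on the empty input.*
   - *If the machine rejects, there is no run.*
   - *If it accepts, there is exactly one run, and $\tau_n$ and $n-k_n$ are eventually constant.*
   - *If it diverges, there is exactly one run, and $n-k_n\to\infty$.*
2. *Existence of a run is $\Sigma^1_1$-hard.*

*Proof.* A queue automaton has rules $(s,x)\to(s',W)$. In state $s$, such a rule removes the letter $x$ from the front of the queue, appends the word $W$, and enters $s'$. It is classical that a queue automaton simulates a Turing machine by cycling the configuration through its queue [Kozen 1997]. The simulation preserves determinism, can start from a one-letter queue, and never empties the queue.

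Let a cell be a triple $(s,W,x)$. Here $s$ is a state, $x$ is a letter or a blank $\square$, and $W$ is the word still to be written, a suffix of the word of some rule followed by $\square$. The initial cell holds the initial state, the empty word, and the initial letter. If the newest cell is $(s,W,\_)$, the transitions are as follows.

- If $W=xW'$, take $d=0$ and append $(s,W',x)$, whatever is read.
- If $W$ is empty and $s$ is not halting, take $d=1$. On reading a blank, append $(s,\varepsilon,\square)$. On reading a letter $x$, append $(s',W'\square,\square)$ for a rule $(s,x)\to(s',W')$.
- If $W$ is empty and $s$ is accepting, take $d=1$ and append $(s,\varepsilon,\square)$, whatever is read.

Between simulated steps, the nonblank letters of the unread cells spell the automaton's queue. Each simulated step uses finitely many transitions, including at least one with $d=1$ and one with $d=0$. Marking all transitions gives (1).

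For (2), it is $\Sigma^1_1$-hard to decide whether a nondeterministic Turing machine has a computation on the empty input that enters its start state infinitely often [Harel 1986]. Simulate such a machine, and mark only the transitions that simulate an entry into that state. ∎

### 3.2 The Equations

Fix a queue system. Let $V$ be the disjoint union of $S$, $\{\mathsf{main}\}$, and $\{0,1,2\}\times\{0,1\}$. Let $P=o\to\dots\to o\to o$ have one argument $y_v$ for each $v\in V$. We call terms of type $P$ *pointers* and use the following notation.

- $\pi_v=\lambda\bar y.\,y_v$ is the pointer that holds $v$.
- $\mathsf{case}\ q\ \{v\mapsto X_v\}$ applies $q$ to $X_v$ at each listed position $v$, and to $e$ at all other positions.
- $q[X]$ applies $q$ to $X$ at every position.
- $\mathsf{jump}\,X=\lambda\bar y.\,X$ ignores its arguments.

The only metavariable is
$$F:\underbrace{J\to\dots\to J}_{\text{one for each }\tau\in\delta}\to P\to P\to o,\qquad J=P\to P\to P\to(P\to P\to o)\to o.$$
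The types $P$ and $J$ have orders 2 and 4, so $F$ has order 5. A *program* is a term $\lambda\bar x\,p_0\,r_0.\,N_0$ such that, for all $n$,
$$N_n=x_{\tau_n}\,A_{n,1}\,A_{n,2}\,A_{n,3}\,(\lambda p_{n+1}\,r_{n+1}.\,N_{n+1}),$$
where each $A_{n,l}$ is one of the variables $p_0,r_0,\dots,p_n,r_n$. We call the $x_\tau$ *instructions*. The *program of a run* uses the transitions of that run and has
$$(A_{n,1},A_{n,2},A_{n,3})=(p_n,\;r_n,\;p_{k_n}).$$
The variable $p_n$ represents cell $n$. The variable $r_n$ will carry a return address.

There are four groups of equations. In each we specify a term $I_\tau=\lambda q_1q_2q_3\,g.\,B_\tau$ by its body $B_\tau$, and $\bar I$ is the list of these terms. An expression $C(g)$ is a textual abbreviation.

**(SHAPE)** There is one equation for each $\alpha,\beta,\gamma\in\{0,1\}$, $l\in\{1,2,3\}$, and $v\in V$. With $\Pi=\lambda\bar y.\,\langle\beta,\gamma\rangle\,y_v$, put
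$$B_\tau=\langle\alpha,\beta\rangle\big(\mathsf{case}\ q_l\ \{v\mapsto\langle\gamma,\alpha\rangle(g\,\Pi\,\Pi)\}\big),\qquad F\,\bar I\,\Pi\,\Pi\doteq T_\alpha.$$

**(NEWEST)** There is one equation for each $l\in\{1,2\}$. Let $\pi=\pi_{\mathsf{main}}$ and
$$C_1(g)=g\,\big(\mathsf{jump}\,\langle1,0\rangle(g\,\pi\,\pi)\big)\,\pi,\qquad C_2(g)=g\,\pi\,\big(\mathsf{jump}\,\langle1,0\rangle(g\,\pi\,\pi)\big).$$
Put
$$B_\tau=q_l[\langle0,1\rangle\,C_l(g)],\qquad C_l(F\,\bar I)\doteq T_1.$$

**(STEP)** Let $W_\tau$ be $\langle0,0\rangle$ if $\tau$ is marked and the empty word otherwise. For $\tau=(c,d,c',c'')$, put
$$B_\tau=\mathsf{case}\ q_1\ \big\{c\mapsto\mathsf{case}\ q_3\ \{c'\mapsto W_\tau\,(g\,\pi_{c''}\,(\mathsf{jump}\,e))\}\big\}.$$
The equation is $F\,\bar I\,\pi_{c_0}\,(\mathsf{jump}\,e)\doteq T_0$.

**(QUEUE)** Define the *color* of $(\kappa,u)\in\{0,1,2\}\times\{0,1\}$ to be $\kappa$, and the color of every other element of $V$ to be 0. Let $1^+=2$ and $0^+=2^+=0$. For a transition $\tau$ with second component $d$, define
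$$E_\tau(\kappa,u,\kappa')=\begin{cases}e&\text{if }u=1\text{ and }\kappa'\ne1+d,\\ q_2[e]&\text{otherwise, if }\kappa'=2,\\ g\,\pi_{(\kappa^+,\kappa')}\,q_2&\text{otherwise.}\end{cases}$$
Put
$$C(g)=g\,\pi_{(1,0)}\,\big(\mathsf{jump}\,\langle0,0\rangle(g\,\pi_{\mathsf{main}}\,\pi_{\mathsf{main}})\big),$$
$$B_\tau=\mathsf{case}\ q_1\ \big\{\mathsf{main}\mapsto C(g),\ \ (\kappa,u)\mapsto\mathsf{case}\ q_3\ \{v\mapsto E_\tau(\kappa,u,\mathrm{color}(v))\}\big\},$$
where $(\kappa,u)$ and $v$ range over all their possible values. The equation is $C(F\,\bar I)\doteq T_0$.

All left-hand sides are finite, and they are computable from the queue system.

### 3.3 Correctness of the Reduction

We show that the matchers are exactly the programs of runs. Each group of equations contributes one property.

1. **Shape.** A matcher is a program (Lemma 3.2).
2. **Recency.** Each instruction receives the two newest variables (Lemma 3.3).
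3. **Transitions.** Each instruction agrees with the cells it receives (Lemma 3.4).
4. **Queue discipline.** The cells are read in order (Lemma 3.5).

**Lemma 3.2 (Shape).** *A closed term solves all equations (SHAPE) if and only if it is a program.*

*Proof.* For a given equation, evaluate subterms by substituting $I_\tau$ for $x_\tau$ and $\Pi$ for every variable $p_i$ and $r_i$. In a program, the value $X_n$ of $N_n$ satisfies
$$X_n=\langle\alpha,\beta\rangle\langle\beta,\gamma\rangle\langle\gamma,\alpha\rangle X_{n+1}.$$
Hence $X_0=T_\alpha$, and every program is a solution.

Conversely, let $\lambda\bar x\,p_0\,r_0.\,N_0$ be a solution. Suppose we have found $n$ instructions of the required form, followed by a subterm $N_n$ whose value is $T_\alpha$ in every equation. This holds for $n=0$.

The first symbol of the value of a subterm depends on its head as follows.

| Head | First symbol of the value |
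|---|---|
| an instruction | the first letter of $T_\alpha$ |
| a variable $p_i$ or $r_i$ | the first letter of $T_\beta$ |
| a constructor | that constructor |

The parameters $\alpha,\beta,\gamma$ vary independently. Since $N_n$ has value $T_\alpha$ for all eight choices, its head is an instruction. Thus
$$N_n=x_{\tau_n}\,(\lambda\bar y.\,M_1)\,(\lambda\bar y.\,M_2)\,(\lambda\bar y.\,M_3)\,(\lambda p_{n+1}\,r_{n+1}.\,N_{n+1}).$$

Fix $l$ and $v$, and let $X$ be the value of $N_{n+1}$. The instruction emits $\langle\alpha,\beta\rangle$ and evaluates $M_l$, with $y_v$ bound to $\langle\gamma,\alpha\rangle X$ and every other $y_w$ bound to $e$. This adds two cases to the table: the head $y_v$ gives the first letter of $T_\gamma$, and another $y_w$ gives $e$.

Now $M_l$ has value $T_\beta$ for all eight choices. Its head is therefore some $p_i$ or $r_i$. That pointer emits $\langle\beta,\gamma\rangle$ and evaluates its argument at position $v$. This argument has value $T_\gamma$ for all eight choices, so it is $y_v$. Finally, $\langle\gamma,\alpha\rangle X=T_\gamma$ gives $X=T_\alpha$.

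Since $l$ and $v$ were arbitrary, each $\lambda\bar y.\,M_l$ is the η-expansion of a pointer variable, and $N_{n+1}$ has value $T_\alpha$ in every equation. This completes the induction. ∎

**Lemma 3.3 (Recency).** *A program solves (NEWEST) if and only if $A_{n,1}=p_n$ and $A_{n,2}=r_n$ for all $n$.*

*Proof.* Take $l=1$. Let $Y_n$ be the value of $C_1(\lambda p_n\,r_n.\,N_n)$ when all earlier pointer variables are $\pi$. The equation says $Y_0=T_1$.

To compute $Y_n$, we evaluate $N_n$ with $p_n$ bound to the jump and all other pointer variables bound to $\pi$. If $A_{n,1}\ne p_n$, then $q_1=\pi$. So $Y_n$ begins with $\langle0,1\rangle$ and differs from $T_1$.

If $A_{n,1}=p_n$, the jump emits $\langle1,0\rangle$ and evaluates $N_n$ again, now with $p_n=\pi$. Hence $Y_n=\langle1,0\rangle\langle0,1\rangle Y_{n+1}$.

It follows that $Y_0=T_1$ exactly when the second case holds for all $n$. The case $l=2$ is the same with $r_n$ in place of $p_n$. ∎

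**Lemma 3.4 (Transitions).** *Suppose a program solves (NEWEST), and let $c_{n+1}$ be the last component of $\tau_n$. The program solves (STEP) if and only if:*

- *every $A_{n,3}$ is a variable $p_{k_n}$;*
- *every $\tau_n$ has the form $(c_n,d_n,c_{k_n},c_{n+1})$; and*
- *infinitely many $\tau_n$ are marked.*

*Proof.* During evaluation, $p_i$ is bound to $\pi_{c_i}$ and $r_i$ to $\mathsf{jump}\,e$. If one of the first two conditions fails, the value is a finite word followed by $e$. Otherwise, the value is $W_{\tau_0}W_{\tau_1}\cdots$. This is $T_0$ if infinitely many transitions are marked, and a finite word followed by $\bot$ if not. ∎

**Lemma 3.5 (Queue discipline).** *Suppose a program solves (NEWEST) and (STEP). It solves (QUEUE) if and only if $k_n=k_{n-1}+d_n$ for all $n\ge1$ and $k_n\to\infty$.*

*Proof.* Scoping gives $k_n\le n$, and in particular $k_0=0$. Let $Z_i$ be the value of $C(\lambda p_i\,r_i.\,N_i)$ when all earlier pointer variables are $\pi_{\mathsf{main}}$. The equation says $Z_0=T_0$.

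The computation of $Z_i$ passes through $N_i,N_{i+1},\dots$ without emitting anything. We call this computation *monitor $i$*. By induction on the steps, it maintains the following invariants.

- The variable $p_i$ has color 1, $p_{i+1}$ has color 2, and all other $p_j$ have color 0.
- The second component held by $p_n$ is 1 exactly when $n>i$ and $k_{n-1}=i$.
- Every $r_n$ with $n\ge i$ is the jump created by $C$ at the start of the monitor.

The monitor thus *fails* at step $n>i$ if $k_{n-1}=i$ and $k_n\ne i+d_n$. Unless it fails at or before that step, it *returns* at the first $n$ with $k_n=i+1$, by taking the jump.

The jump emits $\langle0,0\rangle$ and evaluates $N_i$ with $p_i=r_i=\pi_{\mathsf{main}}$. That instruction starts monitor $i+1$. So $Z_i=\langle0,0\rangle Z_{i+1}$ if monitor $i$ returns, and otherwise $Z_i$ is $e$ or $\bot$. Hence the equation holds exactly when all monitors return.

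If $k_n=k_{n-1}+d_n$ for all $n\ge1$ and $k_n\to\infty$, no monitor fails, and $k_n$ reaches every value. So all monitors return.

Conversely, suppose all monitors return. We prove $k_n=k_{n-1}+d_n$ by induction on $n\ge1$. Put $i=k_{n-1}<n$. By induction, $k_0,\dots,k_{n-1}$ is nondecreasing, so monitor $i$ has not returned before step $n$. It does not fail there, so $k_n=i+d_n$. Finally, the return of monitor $i$ shows that the sequence reaches $i+1$, for every $i$. ∎

**Theorem 3.6 (Undecidability).** *Over one base type, let $t$ be an eventually periodic stream that is not eventually constant. Consider systems $L_1\doteq t,\dots,L_n\doteq t$, where the $L_i$ are finite terms over the letters of $t$, a constructor $e:o$, and one metavariable of order five.*

1. *From a deterministic Turing machine one can compute such a system with the following properties. If the machine rejects the empty input, there is no matcher. Otherwise there is exactly one matcher, and it is rational if and only if the machine accepts.*
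2. *Existence of a rational matcher is $\Sigma^0_1$-complete.*
3. *Existence of a matcher is $\Sigma^1_1$-complete.*

*Proof.* By Lemmas 3.2–3.5, the matchers of the system in Section 3.2 are the programs of runs.

For (1), apply Lemma 3.1(1). If the machine accepts, then eventually $\tau_n=\tau$ and $n-k_n=\ell$ are constant. From that point, $N_n$ is the unfolding of $\underline s\,\bar x\,p_{n-\ell}\cdots p_n\,r_n$, where
$$\underline s=_d\lambda\bar x\,q_0\cdots q_\ell\,r.\;x_\tau\,q_\ell\,r\,q_0\,(\lambda q\,r'.\;\underline s\,\bar x\,q_1\cdots q_\ell\,q\,r').$$
So the matcher is rational. If the machine diverges, all of $p_{k_n},\dots,p_n$ occur free in $N_n$, because each is read at step $n$ or later. As $n-k_n\to\infty$, Lemma 2.1 shows that the matcher is not rational.

Hardness in (2) follows from (1). For membership, enumerate finite sets of variable names and apply Lemma 4.2 below, which holds at every order. By Lemma 2.1, this finds a rational matcher if one exists.

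Hardness in (3) follows from Lemma 3.1(2). Membership holds because being a matcher is an arithmetical property of an infinite term. ∎

## 4 Matching up to Order Four

The matchers in Section 3 store an unbounded queue in bound variables of order two. At order four, the corresponding variables have type $o$. We show that only boundedly many of them are needed at any one place.

### 4.1 Preprocessing

We first make the right-hand side a first-order tree. This step works at every order. Several equations $L_i\doteq R_i$ can be combined into $\lambda k.\,k\,\overline L\doteq\lambda k.\,k\,\overline R$, so consider one equation $L\doteq R$.

Classify λ-prefixes, and the variables they bind, from the top down. A prefix is *rigid* if it begins a side of the equation, or begins an argument of a constructor or a rigid variable. All other prefixes, including the outermost prefix of each $\theta(F)$, are *flexible*.

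The encoding $\ulcorner\cdot\urcorner$ gives every rigid variable type $o$. It uses a symbol $\mathsf{lam}:(o\to o)\to o$ and new first-order constructors $c^\circ$ and $\mathsf{app}_A$.

| Term | Encoding |
|---|---|
| $\lambda y_1\cdots y_n.\,N$, rigid prefix | $\mathsf{lam}(\lambda y_1.\cdots\mathsf{lam}(\lambda y_n.\ulcorner N\urcorner))$ |
| $\lambda\bar y.\,N$, flexible prefix | $\lambda\bar y.\ulcorner N\urcorner$ |
| $c\,\overline T$, constructor $c$ | $c^\circ\,\overline{\ulcorner T\urcorner}$ |
| $y\,\overline T$, rigid $y:A$ | $\mathsf{app}_A\,y\,\overline{\ulcorner T\urcorner}$ |
| $h\,\overline T$, metavariable or flexible $h$ | $h\,\overline{\ulcorner T\urcorner}$ |

Flexible variables and metavariables keep their types. With new constructors $\mathsf{br}$, $\mathbf0$, and $\mathbf1$, define
$$\Lambda=\lambda g.\,\mathsf{br}\,(g\,\mathbf0)\,(g\,\mathbf1).$$
For a closed value $T$, regard all prefixes as rigid, put $\ulcorner\bot\urcorner=\bot$, and let $T^*=\|\ulcorner T\urcorner[\Lambda/\mathsf{lam}]\|$. In this first-order tree, each binder has become a branching into two copies of its body, with its variable marked $\mathbf0$ in one and $\mathbf1$ in the other. Finally, put
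$$M_\theta=\big(\lambda\mathsf{lam}.\,(\lambda\bar F.\ulcorner L\urcorner)\,\overline{\ulcorner\theta(F)\urcorner}\big)\,\Lambda.$$

**Lemma 4.1.** *The tree $R^*$ is regular and computable, and $\theta$ is a matcher if and only if $\|M_\theta\|=R^*$.*

*Proof.* Name $R$ as in Lemma 2.1. A subtree of $R^*$ is a marking leaf, or is determined by a subtree of $R$ and the marks of its free variables. This gives the first claim.

Reduction of $L[\theta]$ contracts only flexible prefixes and substitutes only for flexible variables. The encoding therefore commutes with every reduction step, and $\|M_\theta\|=\|L[\theta]\|^*$.

It remains to see that $T\mapsto T^*$ is injective on values of a given type. Take a minimal position where two values have different heads. Unless both heads are variables of the same type, the images have different symbols there. In the remaining case, follow the branch that marks one of the two variables $\mathbf1$ and all other variables $\mathbf0$. The first arguments of $\mathsf{app}_A$ then differ. ∎

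### 4.2 The Algorithm

We use two published results about monadic second-order logic (MSO).

- **Transfer theorem** [Salvati and Walukiewicz 2013]. Fix a finite first-order signature, a finite set of variables, and a finite set of types. From an MSO sentence $\varphi$ one can compute an MSO sentence $\hat\varphi$ with the following property. For every closed, possibly infinite λ-term $M:o$ that uses only these variables, and whose subterms have only these types, $M\models\hat\varphi$ if and only if $\|M\|\models\varphi$.
- **Rabin's theorem** [Rabin 1969, 1972]. Satisfiability of MSO over finitely labelled trees of bounded branching is decidable. For a satisfiable sentence, a regular model can be computed.

Let each variable name have a fixed type and a fixed status, rigid or flexible.

**Lemma 4.2.** *Given a matching problem of any order and a finite set $X$ of names, it is decidable whether some matcher can be written with names from $X$. If so, a rational matcher can be computed.*

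*Proof.* The terms $M_\theta$, for $\theta$ written with names from $X$, form an MSO-definable set of trees. Indeed, the part outside the $\ulcorner\theta(F)\urcorner$ is a fixed regular tree. Inside these parts, a top-down automaton checks the encoding by tracking the expected type and the names in scope. Only finitely many types occur.

Since $R^*$ is regular, an MSO sentence $\varphi$ defines it. Intersect the set above with the models of $\hat\varphi$, and apply Rabin's theorem and Lemma 4.1. A regular model decodes to a rational matcher by Lemma 2.1. ∎

Now assume that the problem has order at most four. Write $\ulcorner\theta(F)\urcorner=\lambda\bar x.\,N$. The *parameters* $\bar x$ have order at most three, so their arguments bind only variables of type $o$. Rigid variables have type $o$ after encoding. Thus every variable bound in $N$ has type $o$, and we call these variables *local*.

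The *sort* of a local variable is its status together with its type before encoding. There are finitely many sorts, since the types of rigid variables in $\theta(F)$ are subexpressions of constructor types.

Let $Q$ be the finite set of subtrees of $R^*$. We define a finite model. The lattice $D_o$ consists of the subsets of $Q\cup\{\star\}$, and $D_{A\to B}$ consists of the monotone maps from $D_A$ to $D_B$. A first-order constructor is interpreted by
$$[\![c]\!](S_1,\dots,S_n)=\{\,q\in Q\mid q=c\,q_1\cdots q_n\text{ and }q_i\in S_i\text{ for some }i\,\}.$$
We interpret $\bot$ by $\emptyset$, $\mathsf{lam}$ by $[\![\Lambda]\!]$, and an infinite term by the supremum over its truncations. Increasing chains in these lattices stabilize, so the interpretation respects substitution. A term and its value have the same interpretation, since both give the supremum over the normal forms of the truncations.

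Let $U$ be a first-order tree that may contain variables. Interpret one variable $z$ by $\{\xi\}$ and all others by $\emptyset$. Induction on truncations gives two facts.

- **(P1)** For $\xi,q\in Q$, we have $q\in[\![U]\!]$ if and only if $z$ occurs in $U$ at some position such that $U$ and $q$ have the same symbols on the path strictly above it, and the subtree of $q$ there is $\xi$.
- **(P2)** For $\xi=\star$, we have $\star\in[\![U]\!]$ if and only if $U=z$.

Give all binders of $\ulcorner\theta(F)\urcorner$ distinct names. A *node* $u$ is an occurrence of a subterm $N_u:o$. Let $Z_u$ be the set of local variables in scope at $u$. The *profile* of $z\in Z_u$ at $u$ consists of the sort of $z$ and the table
$$(\bar d,\xi)\ \longmapsto\ [\![N_u]\!]\ \text{ under }\ \bar x\mapsto\bar d,\quad z\mapsto\{\xi\},\quad z'\mapsto\emptyset\ \ (z'\in Z_u\setminus\{z\}).$$
Here $\bar d$ ranges over the model and $\xi$ over $Q\cup\{\star\}$. We can compute from the problem a bound $K$ on the number of possible profiles, valid for all its metavariables. We can also compute a bound $\ell$ on the lengths of λ-prefixes in terms of their types.

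**The algorithm** takes a set $X$ containing names for the parameters and $K+\ell$ names of each sort, and applies Lemma 4.2.

### 4.3 Correctness of the Algorithm

We must show that a solvable problem has a matcher with names from $X$. The idea is to identify variables that have equal profiles. We make infinitely many identifications, so we must also show that evaluation continues to produce output.

Fix a matcher $\theta$. We evaluate $M_\theta$ with the Krivine machine, which computes values [Salvati and Walukiewicz 2014]. A *closure* is a subterm paired with an environment, which is a finite map from variables to closures. Closures are nested to finite depth, and each denotes a closed term. We regard each metavariable $F$ as bound to $\ulcorner\theta(F)\urcorner$, and $\mathsf{lam}$ as bound to $\Lambda$, with empty environments.

A *state* is a closure $(h\,T_1\cdots T_n,\eta)$ of type $o$. The machine starts from $\ulcorner L\urcorner$ and has two rules.

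- If $h$ is a constructor, it *outputs* $h$, with child states $(T_i,\eta)$.
- If $h$ is bound to $(\lambda y_1\cdots y_n.\,N,\eta')$, it *moves* to $(N,\eta'[y_i\mapsto(T_i,\eta)]_{i\le n})$.

The *delay* of a state is the number of moves before the first output. A state whose value is in $Q$ has finite delay. A move preserves the value and decreases a finite delay by one.

For each node $u$, choose one representative from each class of variables in $Z_u$ with the same profile at $u$. Let $\mu_u$ send each variable in $Z_u$ to its representative and fix all other variables.

**Lemma 4.3 (Rewiring).** *If the state $(N_u,\eta)$ has its value in $Q$, then $(N_u,\eta\circ\mu_u)$ has the same value and the same delay.*

*Proof.* Let the value be $q$. Let $\overline M$ be the closed terms denoted by $\eta(\bar x)$, and put $\bar d=[\![\overline M]\!]$. Let $U$ be the value of $N_u[\overline M/\bar x,\Lambda/\mathsf{lam}]$, with the variables of $Z_u$ left free. Then $U$ is a first-order tree, and $q$ is obtained from it by replacing each $z$ by $\|\eta(z)\|$. The entries of the profiles at $\bar d$ are interpretations of $U$.

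**(Part 1: value)** Suppose $z$ occurs in $U$, and let $z'=\mu_u(z)$. The tree $\xi=\|\eta(z)\|$ is the subtree of $q$ at that occurrence. By (P1), $q$ belongs to the entry $(\bar d,\xi)$ of the profile of $z$, and hence to the same entry for $z'$.

By (P1) again, $z'$ occurs in $U$ at a position where the subtree of $q$ is $\xi$. Thus $\|\eta(z')\|=\xi=\|\eta(z)\|$. The two environments give equal values to every variable occurring in $U$, so the two states have the same value.

**(Part 2: delay)** Run the machine from $(N_u,\eta)$ with the variables of $Z_u$ left unbound. Both runs that we are comparing follow this run until it outputs or reaches an unbound variable. One of these events must occur, since $q\ne\bot$.

If it outputs, the delays are equal. If it reaches $z$, then $U=z$. By (P2) and equality of profiles, also $U=\mu_u(z)$, so $\mu_u(z)=z$. Both runs then continue with the same closure $\eta(z)$. ∎

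**Lemma 4.4 (Bounded names).** *If a problem of order at most four has a matcher, it has one that can be written with names from $X$.*

*Proof.* For a node $w$, let $u_0,\dots,u_k=w$ be the nodes on the path from the root, and put
$$\rho_w=\mu_{u_0}\circ\dots\circ\mu_{u_k}.$$
At each leaf $w$ labelled by a local variable $z$, replace $z$ by $\rho_w(z)$. This variable is in scope and has the same sort as $z$. The result is therefore the encoding of a substitution $\theta'$.

**(Part 1: $\theta'$ is a matcher)** Modify the machine for $\theta$ so that, on each arrival at a node $u$, it first replaces its environment $\eta$ by $\eta\circ\mu_u$. Along the path to a leaf $w$, these replacements compose to $\rho_w$. The modified machine thus looks up at $w$ the binding that the ordinary machine for $\theta'$ looks up there. Consequently, the two machines compute the same tree.

Consider a state with value $q\in Q$, where value and delay still refer to the ordinary machine for $\theta$. Rewiring preserves both by Lemma 4.3, and each move preserves the value and decreases the delay. The modified machine therefore outputs the root of $q$ after finitely many steps. The child states have the children of $q$ as their values.

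The initial state has value $R^*$. By induction on depth, the modified machine produces all of $R^*$. Lemma 4.1 shows that $\theta'$ is a matcher.

**(Part 2: names)** Let $w$ be a leaf at or below $u$, labelled by a local variable. The maps belonging to nodes strictly below $u$ send this label either to a variable of $Z_u$ or to one bound below $u$. In the second case, $\rho_u$ fixes that variable, so it is not free at $u$.

Hence the free local variables of the new subterm at $u$ lie in $\rho_u(Z_u)$. This set has at most $|\mu_u(Z_u)|\le K$ elements.

Now rename from the top down. At each prefix, choose distinct names that avoid the at most $K$ outer local variables free in its body. The $K+\ell$ names of each sort suffice. ∎

**Theorem 4.5 (Decidability).** *Over one base type and any finite signature, matching of higher-order rational terms is decidable when all metavariables have order at most four. If such a problem has a matcher, it has a rational matcher, which can be computed.*

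*Proof.* The set $X$ is computable from the problem. Apply Lemmas 4.4 and 4.2. ∎

## 5 Related Work

Our terms are the $\bot$-free, simply typed form of the regular Böhm trees of Huet [1998], as used by Chen and Pfenning [2023a, 2023b]. Camino et al. [2022] decide matching problems for regular languages of infinite trees. Their variables stand for trees with holes, which corresponds to order two.

For finite terms, Padovani [2000] proved decidability at order four, and Comon and Jurski [1997] described the solutions by tree automata. Our profiles extend their idea of identifying variables by the values they take. The marker $\star$ and the delay argument deal with nontermination, which does not arise for finite terms. Stirling [2009] proved decidability at all orders over one base type. Theorem 3.6 shows that his theorem does not survive a periodic right-hand side.

Loader [2003] proved that matching of finite terms is undecidable modulo β alone. Dudenhefner [2026] gave another proof, building on Urzyczyn's [2009] work on intersection type inhabitation. We take from these proofs the plan of first constraining the shape of a solution and then testing its behavior. We also take the use of projections as data and of bound variables as addresses. Their shape constraints depend on the absence of η. Ours apply to η-long terms and use the stream to test every node. Ong and Tzevelekos [2009] prove a related undecidability result for alternating automata on trees with binders.

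Lemma 4.2 is a direct application of the transfer theorem of Salvati and Walukiewicz [2013], who also use it for synthesis over a fixed finite vocabulary. Our contribution is to determine the orders at which a sufficient vocabulary can be computed. Representing Böhm trees with binders by first-order trees is an idea we take from Clairambault and Murawski [2013].

Xiao and Sun [2026] recently proved that tree equivalence of higher-order recursion schemes is undecidable. That result concerns the comparison of two given trees. In our problem one side is rational, so a proposed rational matcher can be checked, and the undecidability lies in finding one.

## 6 Conclusion

Patterns and matching behave differently on rational terms. Over one base type, matching remains decidable and has rational solutions up to order four. At order five, both properties fail, even if every right-hand side is $abab\cdots$.

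Our reduction needs two letters that recur in the stream. We leave open whether matching against an eventually constant stream, such as the infinite conatural number, is decidable at every order. We also leave open the complexity of the order-four problem.
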